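# The minimax spectral rate of sparse principal component analysis without a common support

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal spectral-norm rate in sparse principal component analysis is known when all components share one support. We study $r$ components with different supports, each of size at most $s$, given $n$ observations in dimension $p$. For spikes of order one, we show that the minimax squared error, for both the covariance matrix and the principal subspace, is
$$\frac{s\log p+s\sqrt{r\log p}+r}{n}.$$
The upper and lower bounds agree up to constants unless $r$ lies between $s^2/\log^3p$ and $s^2\log^2p$. In that window they differ by at most a factor $\sqrt{\log p}$. Earlier bounds left a gap from $s\log p/n$ to $rs\log p/n$. In particular, different supports cost nothing exactly when $r=O(\log p)$. We also prove that the entrywise spike and slab posterior and its mean-field approximation have worst-case squared error of exact order $rs\log p/n$, so they are suboptimal whenever the rank diverges. A correction built on row-wise residual tests brings both to our upper bound.

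## 1 Introduction

Sparse principal component analysis (SPCA) summarizes $p$ variables by $r$ components, each of which loads on at most $s$ variables. In applications, different components usually involve different variables. Two biological pathways, for example, need not share any genes. The spectral norm is a natural loss for this problem. It controls the error in the variance of every linear combination of the variables, and the largest angle between the estimated and true principal subspaces.

The optimal theory for this loss assumes *joint row-sparsity*, meaning that all components are supported on the same $s$ variables. Cai, Ma and Wu (2015) showed that the squared minimax rate is then $s\log(ep/s)/n$ for spikes of order one. Bayesian results under this assumption include Xie et al. (2022) and Ohn, Lin and Kim (2024). Ning and Ning (2021) used parameter expansion to remove the orthogonality constraint on the loadings, and obtained the squared rate $s\log p/n$ for a spike and slab posterior and its variational approximation when $r\lesssim\log p/\log n$. They also proposed an entrywise prior and a batch PX-CAVI algorithm for components with different supports, a case that their theorems do not cover.

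For different supports, the dependence on $r$ has remained open. Pati et al. (2014) proved a posterior contraction rate proportional to $r^{3/2}$ in a sparse factor model. Their lower bound is for bounded $r$, and after their Theorem 5.3 they leave open the question of optimality for growing $r$. The optimality statement of Ohn and Kim (2022) also concerns bounded $r$. Vu and Lei (2013) and Gao and Zhou (2015) studied Frobenius loss. Their bounds, like the bound obtained by merging the $r$ supports, give a squared spectral error of order $rs\log p/n$ at best. To our knowledge, no published result narrows the gap between this and $s\log p/n$.

In this paper we show that neither end of the gap is correct in general. The squared rate is $s\log p/n$ for $r\lesssim\log p$, then $s\sqrt{r\log p}/n$, and finally $r/n$. These orders are sharp, including the logarithms, outside a polylogarithmic window around $r=s^2$. Our estimator needs only $n\gtrsim r+s\sqrt r\log p$ observations, which can be far fewer than the $rs$ nonzero loadings. We then show that the entrywise spike and slab posterior misses this rate, and we give a correction that can be applied to posterior or variational draws.

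The rate is easiest to understand when one observes a $p\times r$ matrix with $s$-sparse columns in standard Gaussian noise. Entrywise thresholding leaves an error matrix with sparse columns and squared Frobenius norm $O(rs\log p)$. A chi-squared test finds the rows whose squared error exceeds a multiple of $\rho=\sqrt{r\log p}+\log p$. There are only $O(s\rho)$ such rows, so they can be estimated again without any sparsity constraint. The remaining error has sparse columns and small rows, which forces its squared spectral norm to be $O(s\rho)$.

In SPCA, the basis in which the loadings are sparse is unknown and need not be identifiable. The error of a preliminary estimator is then not sparse in any basis. Our main technical step, Lemma A.3, shows that the non-sparse part lies in a set of small Gaussian width once a few more rows are set aside.

Several ingredients come from earlier work. The reduction to white noise follows Cai, Ma and Wu (2013), and the additional rows are chosen with a reweighting lemma of Cohen et al. (2015). Hiding the sums of sparse rows to obtain a spectral lower bound is an idea of Cai and Zhou (2012). The associated mixture calculation is familiar from Baraud (2002) and Collier, Comminges and Tsybakov (2017). Our treatment of the variational posterior is in the spirit of Zhang and Gao (2020) and Ray and Szabó (2022). Post-processing of posterior draws for covariance matrices appears in Lee and Lee (2023).

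Section 2 gives the model and the prior. Section 3 describes the correction algorithm, Section 4 states the results, and Section 5 discusses their limits. Appendix A contains the proofs, and Appendix B collects auxiliary lemmas.

## 2 Model and priors

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_0$ for the number of nonzero entries. For a matrix $B$, the transpose is $B'$, the $j$-th row is $B_j$, and the $k$-th column is $B_{\cdot k}$. The vector $y_S$ agrees with $y$ on $S$ and vanishes elsewhere, and $\mathbb R^S$ is the space of vectors supported on $S$. The Gaussian width of a set $T$ is $\mathsf w(T)=\mathbb E\sup_{x\in T}\langle z,x\rangle$, where $z$ is standard normal.

### 2.1 The spiked covariance model

We observe
$$X_i=\beta w_i+\epsilon_i,\qquad w_i\sim\mathcal N(0,I_r),\quad \epsilon_i\sim\mathcal N(0,I_p),\qquad i=1,\dots,n,\tag{1}$$
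with all $w_i$ and $\epsilon_i$ independent. The noise variance is known and scaled to one. Let $\Sigma_\beta=\beta\beta'+I_p$, and let $P_\beta$ be the projection onto the column space of $\beta$. True values carry a star.

For $s\ge2$, $\lambda\ge1$ and a fixed $\kappa\ge4$, the parameter space is
$$\Theta=\Big\{\beta\in\mathbb R^{p\times r}:\ \max_k\|\beta_{\cdot k}\|_0\le s,\quad (\lambda/\kappa)I_r\preceq\beta'\beta\preceq\lambda I_r\Big\}.$$
This is the sparse factor model, or SPCA in parameter-expanded form. Let $\Theta_\perp\subset\Theta$ consist of the matrices with orthogonal columns. In $\Theta_\perp$ the principal components themselves are sparse.

Throughout, $L=\log p$, $\tau=\sqrt{n\lambda}$, $\rho=\sqrt{rL}+L$, and
$$\psi=r+s\rho,\qquad \xi=\min\Big\{rs,\ \ s\sqrt r\,L,\ \ (rsL)^{2/3}\log^{1/3}(2rs)\Big\}.\tag{2}$$
The quantity $\psi$ gives the rate. The remainder $\xi$ matters only when $r$ is close to $s^2$.

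### 2.2 The spike and slab prior and the variational posterior

The prior $\Pi$ draws a number $N$ from a distribution $\pi$ on $\{0,\dots,pr\}$ and selects $N$ entries of $\beta$ uniformly at random. The selected entries are independent draws from a fixed centered normal or Laplace density $g$, and the others are zero. This is the subset selection form of the entrywise prior behind batch PX-CAVI, placed on the expanded parameter.

The mean-field class consists of the laws
$$\bigotimes_{j,k}\big[z_{jk}\,\mathcal N(\mu_{jk},\sigma_{jk}^2)+(1-z_{jk})\delta_0\big].$$
A variational posterior is any member $Q$ of this class for which $KL(Q,\Pi(\cdot\mid X))$ is within one of its infimum over the class.

## 3 The correction algorithm

Split the data into four subsamples, numbered $0$ to $3$. Since this affects only constants, we write $n$ for the size of each. Let $\Gamma_i$ be the uncentered sample covariance matrix of subsample $i$.

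The input is a rank-$r$ projection $\widetilde P$ computed from subsample $0$, which we call the pilot. It should satisfy
$$\|(I-\widetilde P)P^\star\|_F\le\delta:=A\sqrt{rsL}/\tau\tag{3}$$
for a constant $A$. The tuning constants $C_1$ and $C_2$ below are taken sufficiently large.

**1. Obtaining constant spectral accuracy.** Let $\mathcal C=\{\beta\in\Theta:\|(I-\widetilde P)P_\beta\|_F\le\delta\}$. If $\mathcal C$ is empty, return any estimate. Otherwise, let $\mathcal B$ be the union of the unit balls of the column spaces of all $\beta\in\mathcal C$, and choose
$$\check\beta\in\arg\min_{\beta\in\mathcal C}\ \sup_{x\in\mathcal B-\mathcal B}|x'(\Gamma_1-\Sigma_\beta)x|.$$
Let $\check V$ be its column space, $\check P$ the projection onto $\check V$, and $\check U$ an orthonormal basis of $\check V$. Let $\Omega$ be the set of nonzero rows of $\check\beta$, so that $|\Omega|\le rs$.

**2. Reducing to white noise.** Write the $n\times p$ data matrix of subsample $2$ as $w\beta^{\star\prime}+\epsilon$. Make three copies, and add an independent $\mathcal N(0,3I_3-\mathbf 1\mathbf 1')$ vector to the three copies of each entry. This gives
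$$X^{(i)}=w\beta^{\star\prime}+\sqrt3\,\epsilon^{(i)},\qquad i=0,1,2,$$
where $w,\epsilon^{(0)},\epsilon^{(1)},\epsilon^{(2)}$ are independent standard Gaussian matrices. Let $H$ be an orthonormal basis of the column space of $X^{(0)}\check U$, and put $Y_i=X^{(i)\prime}H/\sqrt3$ for $i=1,2$. Then
$$Y_i=M+Z_i,\qquad M=bB,\qquad b=\beta^\star/\sqrt\lambda,\qquad B=\sqrt{\lambda/3}\;w'H.\tag{4}$$
Given $(\check\beta,w,H)$, the matrices $Z_1$ and $Z_2$ are independent and standard Gaussian.

**3. Selecting rows.** Draw a further standard Gaussian $p\times r$ matrix $Z_3$, and set
$$J_1=\Big\{j:\ \big\|\big((I-\check P)Y_1+\check PZ_3\big)_j\big\|^2>r+2C_1\rho\Big\}.$$
Next choose weights $\omega\in[0,1]^p$, according to whether the first, second or third term attains the minimum in (2):

- (a) $\omega_j=0$ on $\Omega$ and $\omega_j=1$ elsewhere;
- (b) $\omega_j=1$ for all $j$;
- (c) $\omega$ is given by Lemma B.3, applied to $\check V$ with $\ell=r/\xi$.

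In each case the set $J_2=\{j:\omega_j\ne1\}$ has at most $\xi$ elements. Put
$$J=J_1\cup J_2,\qquad W=\check V+\mathbb R^J,\qquad W_0=\operatorname{diag}(\omega)\check V\subset W,$$
and let $P_W$ be the projection onto $W$.

**4. Estimating the part outside $W$.** Define
$$\mathcal T=\{y_{S^c}:\ y\in W_0,\ \|y\|\le\tau,\ |S|\le s,\ \|y_{S^c}\|\le1\},\qquad \mathcal K=C_2\sqrt{rsL}\,(I-P_W)\operatorname{conv}\mathcal T.$$
The set $\mathcal K$ is compact, convex and symmetric. Let $\mathcal V$ be a $1/2$-net of the unit sphere of $\mathbb R^r$ with $|\mathcal V|\le5^r$. Choose a $p\times r$ matrix $\widehat M_\perp$ that minimizes
$$\max_{v\in\mathcal V}\big\|\widehat M_\perp v-\operatorname{Proj}_{\mathcal K}(Y_2v)\big\|.$$

**5. Output.** Let $\widehat P$ be the projection onto the $r$ leading left singular vectors of $\widehat M=P_WY_2+\widehat M_\perp$. Put $\widehat\Sigma=I+\widehat P(\Gamma_3-I)\widehat P$.

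## 4 Asymptotic properties

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that do not depend on $n,p,r,s,\lambda$. We take $p$ to be sufficiently large.

### 4.1 The minimax rate

**Assumption 1 (Sample size).** For a fixed $a_0$, $n\le p^{a_0}$ and $\lambda\le p^{a_0}$. For a sufficiently large constant $C_0$, $n\ge C_0(r+s\sqrt r\,L)$.

The first part allows us to replace $\log(n\lambda)$ by $\log p$. For bounded $\lambda$, the second part exceeds the requirement $n\gtrsim\psi$ by at most a factor $\sqrt L$.

**Assumption 2 (Dimension).** $r\le p/2$, and $s\sqrt r\le p^{1-\nu}$ for a fixed $\nu\in(0,1)$.

This assumption is used only for the lower bound. Some such restriction is needed, since ordinary PCA has squared error of order $p/n$ when $\lambda\asymp1$.

**Theorem 4.1.** *Under Assumptions 1 and 2,*
$$\frac{\psi}{n\lambda}\ \lesssim\ \inf_{\widehat P}\sup_{\beta\in\Theta}\mathbb E_\beta\|\widehat P-P_\beta\|^2\ \lesssim\ \frac{\psi+\xi}{n\lambda},\tag{5}$$
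$$\frac{\lambda\psi+\lambda^2r}{n}\ \lesssim\ \inf_{\widehat\Sigma}\sup_{\beta\in\Theta}\mathbb E_\beta\|\widehat\Sigma-\Sigma_\beta\|^2\ \lesssim\ \frac{\lambda(\psi+\xi)+\lambda^2r}{n}.\tag{6}$$
*If $r\le s/2$, the same bounds hold over $\Theta_\perp$. We have $\xi\lesssim\psi$, so that the bounds match, under any one of the conditions*
$$r\lesssim\log p,\qquad r\lesssim\frac{s^2}{\log p\,\log^2(2rs)},\qquad r\gtrsim s^2\log^2p.\tag{7}$$
*In all cases, $\xi\le\psi\sqrt{\log p}$.*

Under joint row-sparsity the subspace rate is $sL/(n\lambda)$ (Cai, Ma and Wu, 2015). By (5), this rate persists over $\Theta$ if and only if $r\lesssim\log p$. If $s\asymp p^\alpha$ and $r\asymp p^\gamma$, the theorem gives the exact order for every admissible pair with $\gamma\ne2\alpha$.

### 4.2 Contraction rates of the posterior and the variational posterior

**Assumption 3 (Prior and spikes).** For positive constants $a_1,a_2$ and all $1\le N\le pr$,
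$$p^{-a_1}\le\pi(N)/\pi(N-1)\le p^{-a_2}.$$
Moreover, $\lambda$ is fixed, $n\le p^{a_0}$, and $rsL/n\to0$.

The condition on $\pi$ is the entrywise analogue of the condition on the support size in Ning and Ning (2021). It holds, for example, for Bernoulli indicators with a $\mathrm{Beta}(1,p^3)$ inclusion probability.

**Theorem 4.2.** *Suppose that Assumption 3 holds, and let $Q$ be the posterior or a variational posterior. For every $\eta>0$ there are positive constants $C,c,s_0$ such that the following statements hold for large $n$.*

*(i) For every $\beta^\star\in\Theta$,*
$$\mathbb E_{\beta^\star}Q\big(\|\Sigma_\beta-\Sigma^\star\|_F>C\sqrt{rsL/n}\big)\le\eta.$$

*(ii) If $\lambda=2$, $s\ge s_0$ and $rs\le p$, there is $\beta^\star\in\Theta$ with*
$$\mathbb E_{\beta^\star}Q\Big(\min\big\{\|\Sigma_\beta-\Sigma^\star\|,\ \|P_\beta-P^\star\|\big\}\ge c\sqrt{rsL/n}\Big)\ge1-\eta.$$

Since $\psi+\xi\lesssim r+s\sqrt r\,L$, both posteriors are suboptimal whenever $r\to\infty$. In the example used for (ii), many weak loadings lie in the same rows. The posterior discards most of them, although together they have large spectral norm.

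To repair this, compute $Q$ from subsample $0$, draw $\beta\sim Q$, and run the algorithm of Section 3 with pilot $P_\beta$. If $\beta$ has rank less than $r$, use an arbitrary pilot. Let $Q^{\rm c}$ be the law of the output $(\widehat P,\widehat\Sigma)$ given the data.

**Theorem 4.3.** *Under Assumption 3, for every $\eta>0$ there are constants $A$ and $C$ such that, for large $n$,*
$$\sup_{\beta^\star\in\Theta}\mathbb E_{\beta^\star}Q^{\rm c}\Big(\|\widehat\Sigma-\Sigma^\star\|+\|\widehat P-P^\star\|>C\sqrt{(\psi+\xi)/n}\Big)\le\eta.$$

Under Assumption 2 and any condition in (7), the corrected distribution therefore contracts at the minimax rate.

## 5 Conclusion and discussion

Allowing each component its own support multiplies the squared spectral error by $1+\sqrt{r/\log p}$, until the term $r/n$ takes over. An entrywise spike and slab prior pays a factor $r$ instead. The optimal procedure uses both entrywise and row-wise information, even though the parameter space imposes no common support.

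We have not closed the gap of at most $\sqrt{\log p}$ in the window around $r=s^2$, and our lower bound for exactly orthogonal components requires $r\le s/2$. The algorithm uses $r$, $s$ and $\lambda$, and we do not claim that it runs in polynomial time. The variational results concern near-minimizers of the variational objective, rather than the iterates of a particular algorithm. Finally, $Q^{\rm c}$ is a post-processed distribution. We do not know whether an unprocessed posterior attains the sharp rate.

## Appendix A: Proofs

"With high probability" means with probability at least $1-p^{-K_0}$, where $K_0$ is any prescribed constant and other constants may depend on $K_0$. We use the Gaussian facts in Lemma B.1 throughout.

### A.1 Proof of the upper bounds in Theorem 4.1

Assumption 1 is in force in this subsection.

**Lemma A.1.** *There is a pilot that satisfies (3) with high probability, for a constant $A$ that does not depend on $C_0$.*

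*Proof.* The map $\beta\mapsto P_\beta$ is $\sqrt\kappa$-Lipschitz on $\Theta$ in spectral norm. Enumerating supports and discretizing entries gives a $(np\lambda)^{-1}$-net of $\{P_\beta:\beta\in\Theta\}$ with log-cardinality $O(rsL)$. Let $\widetilde P$ maximize $\operatorname{Tr}(P\Gamma_0)$ over this net. With high probability $\operatorname{Tr}\Gamma_0\lesssim p\lambda$, so
$$\operatorname{Tr}\big((\widetilde P-P^\star)\Gamma_0\big)\ge-C/n.\tag{8}$$

Fix $P$ in the net, and put $d=\|(I-P)P^\star\|_F=\|(I-P^\star)P\|_F$. Then $\operatorname{Tr}((P-P^\star)\Sigma^\star)\le-\lambda d^2/\kappa$. We bound $\operatorname{Tr}((P-P^\star)(\Gamma_0-\Sigma^\star))$ by splitting $P-P^\star$ into blocks relative to $P^\star$. The following bounds hold with high probability, simultaneously over the net.

- The block $P^\star(P-P^\star)P^\star$ has nuclear norm $d^2$. It contributes at most $d^2\|P^\star(\Gamma_0-\Sigma^\star)P^\star\|\lesssim\lambda d^2\sqrt{(r+L)/n}$.
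- The two off-diagonal blocks have Frobenius norm at most $d$. Let $X$ be the data matrix of subsample $0$. Given $XP^\star$, their contribution is centered Gaussian with variance at most $4d^2\|XP^\star\|^2/n^2\lesssim\lambda d^2/n$. It is therefore $O(d\sqrt{\lambda rsL/n})$.
- The block $(I-P^\star)P(I-P^\star)$ has Frobenius norm at most $d$ and spectral norm at most one. By Lemma B.1(c), it contributes $O(d\sqrt{rsL/n}+rsL/n)$.

For large $C_0$, the first contribution is at most $\lambda d^2/(2\kappa)$. At $P=\widetilde P$, inequality (8) now gives $\lambda d^2\lesssim d\sqrt{\lambda rsL/n}+rsL/n$. This implies (3). ∎

**Lemma A.2.** *Fix a pilot satisfying (3), and let $C_0$ be large in terms of $A$. With high probability, $\|(I-\check P)P^\star\|_F\le2\delta$, $\|\check P-P^\star\|\le1/2$, and all singular values of $B$ are of order $\tau$.*

*Proof.* Both $\beta^\star$ and $\check\beta$ belong to $\mathcal C$. For projections of equal rank, $\|(I-P)P_1\|_F=\|P-P_1\|_F/\sqrt2$. The triangle inequality gives the first claim.

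Every $y\in\mathcal B$ has the form $\beta v/\sqrt\lambda$ with $\beta\in\mathcal C$ and $\|v\|\le\sqrt\kappa$. By Cauchy–Schwarz,
$$\sum_k|v_k|\,\|(I-\widetilde P)\beta_{\cdot k}\|/\sqrt\lambda\le\sqrt\kappa\,\delta.$$
Let $\widetilde P_S$ be the projection onto $(I-\widetilde P)\mathbb R^S$. Then
$$\langle z,y\rangle\le\|\widetilde Pz\|+\sqrt\kappa\,\delta\max_{|S|=s}\|\widetilde P_Sz\|.$$
Hence $\mathsf w(\mathcal B)^2\lesssim r+\delta^2sL\le r+A^2rs^2L^2/n$. This is an arbitrarily small multiple of $n$ when $C_0$ is large. By Lemma B.1(d), with high probability,
$$\sup_{x\in\mathcal B-\mathcal B}|x'(\Gamma_1-\Sigma^\star)x|\le\lambda/(32\kappa).$$
The definition of $\check\beta$ then gives $|x'(\Sigma_{\check\beta}-\Sigma^\star)x|\le\lambda/(16\kappa)$ on $\mathcal B-\mathcal B$.

Take a unit vector $y$ in the range of $P^\star$, and let $x=y-\check Py\in\mathcal B-\mathcal B$. We have $\check\beta'x=0$ and
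$$\|\beta^{\star\prime}x\|^2\ge(\lambda/\kappa)\langle x,y\rangle^2=(\lambda/\kappa)\|x\|^4.$$
Thus $\|x\|\le1/2$, which proves the second claim.

The singular values of $\beta^{\star\prime}\check U$ are consequently of order $\sqrt\lambda$. Put $\Xi=X^{(0)}\check U=w\beta^{\star\prime}\check U+\sqrt3\epsilon^{(0)}\check U$. With high probability, the singular values of $w$ are of order $\sqrt n$, $\|\Xi\|\lesssim\sqrt{n\lambda}$, and $\|w'\epsilon^{(0)}\check U\|\lesssim\sqrt{n(r+L)}$. Hence $\sigma_{\min}(w'\Xi)\gtrsim n\sqrt\lambda$. Since $w'\Xi=(w'H)(H'\Xi)$, we get $\sigma_{\min}(w'H)\gtrsim\sqrt n$. Finally, $\|w'H\|\le\|w\|\lesssim\sqrt n$. ∎

The next lemma handles the unknown basis. Its point is that a subspace with small leverage scores contains few essentially different nearly sparse vectors.

**Lemma A.3.** *For fixed $W$ and $W_0$ as in Step 3, $\mathsf w((I-P_W)\mathcal T)\lesssim\sqrt{sL}$. If $\|P_{W_0}e_j\|^2\le\ell$ for all $j$, then also*
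$$\mathsf w\big((I-P_W)\mathcal T\big)\lesssim\sqrt s+\sqrt{\ell sL\log(2rs)}.\tag{9}$$

*Proof.* For $y\in W_0\subset W$, we have $(I-P_W)y_{S^c}=-(I-P_W)y_S$. Thus $(I-P_W)\mathcal T$ lies in the union of the unit balls of at most $p^s$ subspaces of dimension at most $s$. This proves the first bound.

For (9), let $\mathcal Y$ be the set of vectors $y$ that occur in the definition of $\mathcal T$. Any $y,\bar y\in\mathcal Y$ satisfy
$$\|y-\bar y\|\le\sqrt{2s}\,\|y-\bar y\|_\infty+2.\tag{10}$$
A standard Gaussian vector in $W_0$ is supported on $\Omega$ and has coordinate variances at most $\ell$. Its expected sup-norm is therefore at most $\sqrt{2\ell\log(2rs)}$.

By Lemma B.2, a subset of $\mathcal Y$ with Euclidean diameter at most $\Delta$ can be split into $\exp(C\ell s\log(2rs))$ or fewer pieces of sup-norm diameter at most $\Delta/(4\sqrt{2s})$. If $\Delta\ge8$, then (10) shows that each piece has Euclidean diameter at most $\Delta/2$. Starting from diameter $2\tau$, we reach diameter $8$ in $O(L)$ rounds. One more application of Lemma B.2 reduces the sup-norm diameter to $(s\log(2rs))^{-1/2}$. The final number $m$ of cells satisfies
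$$\log m\lesssim\ell s\log(2rs)\,\big(L+\log(2rs)\big)\lesssim\ell sL\log(2rs).$$

In each cell choose a vector $y^\circ$ and a set $S^\circ$ with $|S^\circ|\le s$ such that $t^\circ=y^\circ_{(S^\circ)^c}$ has norm at most one. Let $(y,S)$ be as in the definition of $\mathcal T$, with $y$ in that cell. Then
$$y_{S^c}=(y-y^\circ)-(y-y^\circ)_S+y^\circ_{S^\circ\setminus S}+t^\circ_{S^c}.$$
Take the inner product with $\bar z=(I-P_W)z$. The first term contributes zero. The second contributes at most $\sqrt{s/\log(2rs)}\max_{j\in\Omega}|\bar z_j|$, which has mean $O(\sqrt s)$. Since $\|y^\circ_{S^\circ\setminus S}\|\le\|y_{S^c}\|+8\le9$, the last two contribute at most
$$f^\circ(z)=9\|\bar z_{S^\circ}\|+\max_{|S|\le s}\langle\bar z,t^\circ_{S^c}\rangle.$$

The function $f^\circ$ depends only on the cell and is $10$-Lipschitz. By Cauchy–Schwarz, the maximum is at most
$$\langle\bar z,t^\circ\rangle+\sqrt s\,\Big(\sum_j\bar z_j^2(t_j^\circ)^2\Big)^{1/2}.$$
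Hence $\mathbb Ef^\circ\le10\sqrt s$. The expected maximum of $f^\circ$ over the cells is at most $10\sqrt s+10\sqrt{2\log m}$, which proves (9). ∎

**Proposition A.4.** *Under the conditions of Lemma A.2,*
$$\mathbb E\|\widehat P-P^\star\|^2\lesssim\frac{\psi+\xi}{n\lambda},\qquad \mathbb E\|\widehat\Sigma-\Sigma^\star\|^2\lesssim\frac{\lambda(\psi+\xi)+\lambda^2r}{n}.$$

*Proof.* Condition on $(\check\beta,w,H)$, and assume the conclusions of Lemma A.2. Put $D=(I-\check P)b$ and $E=DB$. Then $\|D\|_F\le2\delta$ and $\|E\|_F^2\lesssim rsL$.

*The row tests.* The matrix tested in Step 3 is $E$ plus a standard Gaussian matrix. With high probability, for every $j$, the squared norm of its $j$-th row differs from $r+\|E_j\|^2$ by at most
$$C\rho+C\sqrt L\,\|E_j\|\le C_1\rho+\|E_j\|^2/2.$$
Thus $\|E_j\|^2\ge2C_1\rho/3$ on $J_1$, and $\|E_j\|^2\le6C_1\rho$ outside $J_1$. Since $rL\le\rho^2$, it follows that
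$$|J_1|\lesssim rsL/\rho\le s\rho,\qquad \dim W\lesssim\psi+\xi,\qquad \max_{j\notin J}\|D_j\|^2\lesssim\rho/\tau^2.\tag{11}$$
From now on, condition also on $Y_1$ and $Z_3$. This fixes $W$ and $\mathcal K$, while $Z_2$ remains standard Gaussian.

*Decomposing the residual.* Let $S_k$ be the support of $b_{\cdot k}$. Define
$$F_{jk}=D_{jk}\mathbf 1\{j\in S_k\setminus J\},\qquad T_{jk}=\omega_jD_{jk}\mathbf 1\{j\notin S_k\}.$$
The matrix $D-F-T$ vanishes outside the rows in $J$. Therefore
$$M_\perp:=(I-P_W)M=(I-P_W)(F+T)B.$$
For any $u\in\mathbb R^r$, Cauchy–Schwarz gives
$$\|Fu\|^2\le\sum_{j\notin J}\|D_j\|^2\sum_{k:\,j\in S_k}u_k^2\le s\,\|u\|^2\max_{j\notin J}\|D_j\|^2.$$
By (11), $\|FB\|^2\lesssim s\rho$.

Outside $S_k$, the column $D_{\cdot k}$ equals $-\check Pb_{\cdot k}$. Hence $T_{\cdot k}=(y^k)_{S_k^c}$, where $y^k=-\operatorname{diag}(\omega)\check Pb_{\cdot k}\in W_0$ and $\|y^k\|\le1$. Put $\alpha_k=\max(\|D_{\cdot k}\|,1/\tau)$. Since $\|T_{\cdot k}\|\le\|D_{\cdot k}\|$, we have $T_{\cdot k}/\alpha_k\in\mathcal T$. For every unit vector $v$,
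$$\sum_k\alpha_k|(Bv)_k|\le\|B\|\,(2\delta+\sqrt r/\tau)\le C_2\sqrt{rsL}.$$
As $\mathcal T$ is symmetric, $x_v:=(I-P_W)TBv$ belongs to $\mathcal K$. Moreover, $\|M_\perp v-x_v\|^2\lesssim s\rho$.

*The projection step.* We claim that $\mathsf w(\mathcal K)\lesssim\psi+\xi$. In case (a), $\mathcal K=\{0\}$. In case (b), Lemma A.3 gives $\mathsf w(\mathcal K)\lesssim s\sqrt r\,L=\xi$. In case (c), inequality (9) gives
$$\mathsf w(\mathcal K)\lesssim s\sqrt{rL}+rsL\sqrt{\log(2rs)/\xi}=s\sqrt{rL}+\xi.$$

Let $e(z)=\operatorname{Proj}_{\mathcal K}(x_v+z)-x_v$. The characterization of a convex projection gives $\|e(z)\|^2\le\langle z,e(z)\rangle$, so $\mathbb E\|e(z)\|^2\le\mathsf w(\mathcal K)$. The function $\|e(z)\|$ is $1$-Lipschitz. Also, $\operatorname{Proj}_{\mathcal K}(Y_2v)=\operatorname{Proj}_{\mathcal K}(M_\perp v+Z_2v)$, because $\mathcal K\subset W^\perp$.

The projection is nonexpansive, so Gaussian concentration and a union bound give, with high probability,
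$$\max_{v\in\mathcal V}\|\operatorname{Proj}_{\mathcal K}(Y_2v)-M_\perp v\|\lesssim\sqrt{s\rho}+\sqrt{\mathsf w(\mathcal K)}+\sqrt{r+L}\lesssim\sqrt{\psi+\xi}.$$
By the definition of $\widehat M_\perp$ and the net property, $\|\widehat M_\perp-M_\perp\|$ is at most four times the left side. With high probability we also have $\|P_WZ_2\|^2\lesssim\dim W+r+L$. Therefore $\|\widehat M-M\|^2\lesssim\psi+\xi$.

*The output.* Since $M$ has rank $r$,
$$\|(I-\widehat P)M\|\le\sigma_{r+1}(\widehat M)+\|\widehat M-M\|\le2\|\widehat M-M\|.$$
The range of $M$ is that of $P^\star$, and $\sigma_r(M)\gtrsim\tau$. Thus $\|\widehat P-P^\star\|^2\lesssim(\psi+\xi)/\tau^2$ with high probability. The loss is at most one and $\tau^2\le p^{2a_0}$, so the same bound holds in expectation. Finally,
$$\|\widehat\Sigma-\Sigma^\star\|\le\|\widehat P(\Gamma_3-\Sigma^\star)\widehat P\|+2\lambda\|\widehat P-P^\star\|.$$
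Given $\widehat P$, the first term is the error of an $r$-dimensional sample covariance matrix, and its second moment is $O(\lambda^2r/n)$. ∎

Lemma A.1 and Proposition A.4 prove the upper bounds in (5) and (6). Both losses are convex, so averaging over the auxiliary noise gives nonrandomized matrix-valued estimators with the same bounds.

Under the three conditions in (7) we have, respectively,
$$rs\lesssim sL,\qquad (rsL)^{2/3}\log^{1/3}(2rs)\lesssim s\sqrt{rL},\qquad s\sqrt r\,L\lesssim r.$$
Each implies $\xi\lesssim\psi$. In all cases, $\xi\le s\sqrt r\,L\le\psi\sqrt L$.

### A.2 Proof of the lower bounds in Theorem 4.1

*Reduction to white noise.* For a $(p-r)\times r$ matrix $F$ with $\|F\|\le1/4$ and at most $s/2$ nonzero entries per column, let
$$\beta(F)=\sqrt{\lambda/2}\begin{pmatrix}A(F)\\F\end{pmatrix}.$$
We take $A(F)=I_r$ for the class $\Theta$. For $\Theta_\perp$ with $r\le s/2$, we take $A(F)=(I_r-F'F)^{1/2}$. In both cases $\beta(F)$ lies in the required class.

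The lower-left blocks of $P_{\beta(F)}$ and $2\Sigma_{\beta(F)}/\lambda$ are among
$$F,\qquad F(I+F'F)^{-1},\qquad F(I-F'F)^{1/2}.$$
Each has the form $F+\sum_{k\ge1}c_kF(F'F)^k$ with $|c_k|\le1$. On $\|F\|\le1/4$, the series has spectral Lipschitz constant at most $\sum_{k\ge1}(2k+1)16^{-k}<1/2$. Choosing the nearest parameter therefore converts $\widehat P$ or $\widehat\Sigma$ into an estimator $\widehat F$ with
$$\|\widehat F-F\|\le4\|\widehat P-P_{\beta(F)}\|\quad\text{or}\quad\|\widehat F-F\|\le8\|\widehat\Sigma-\Sigma_{\beta(F)}\|/\lambda.$$

Now reveal the factor matrix $w$. With probability at least $1/2$, $\|w\|\le3\sqrt n$. On this event the data can be simulated from $Y=3\sqrt n\,\beta+Z$, where $Z$ is standard Gaussian. To do so, take $wY'/(3\sqrt n)$ and add independent columns with law $\mathcal N(0,I_n-ww'/(9n))$.

Put $t=3\sqrt{n\lambda/2}$ and $G=tF$. It suffices to find priors under which the Bayes risk $\mathbb E\|\widehat G-G\|^2$ is at least a multiple of $\psi$, when $tA(F)$ and $G$ are observed in standard Gaussian noise.

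*The term $s\rho$.* Let $u=\lfloor s/2\rfloor$ and $c_1=\nu/20$. We construct $m$ subsets of $\{1,\dots,r\}$ of a common size $d$, an amplitude $a$, and a unit vector $v$.

- If $r\ge4L$, put $d=\lfloor\sqrt{rL}\rfloor$, $q=\lfloor r/(2d)\rfloor$, $a^2=c_1$ and $v=\mathbf 1/\sqrt r$. Independently in each of $u$ layers, choose a uniformly random sequence of $q$ disjoint $d$-subsets. Here $m=uq$.
- If $r<4L$, put $d=1$, $a^2=c_1L$ and $v=e_1$. Take $m=u$ subsets, all equal to $\{1\}$.

In both cases $m\le s\sqrt r$. We can therefore assign to each subset $S$ its own block of $\lfloor(p-r)/m\rfloor\ge p^\nu/4$ rows of $G$. Put $a\mathbf 1_S'$ in one uniformly chosen row of that block, independently across blocks, and set all other rows to zero.

Each column has at most $u$ nonzero entries, and each row has at most $d$. Hence $\|G\|^2\le a^2du\le s\rho$, and Assumption 1 gives $\|F\|\le1/4$. In each block, $Gv$ has exactly one nonzero entry. Its value is $h=ad/\sqrt r$ in the first case and $h=a$ in the second. In both cases $mh^2\gtrsim s\rho$.

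Fix one block, and condition on the subsets and row positions of all other blocks. Let $\mathbb P_j$ be the law of the observation when the nonzero row of this block is at position $j$, averaged over its subset $S$. Let $\mathbb P_0$ be the law when this row is set to zero, and let $\mu_S$ be the shift in the mean relative to $\mathbb P_0$. If $\bar S$ is an independent copy of $S$, then
$$KL(\mathbb P_j,\mathbb P_0)\le\log\int\frac{(d\mathbb P_j)^2}{d\mathbb P_0}=\log\mathbb E\exp\langle\mu_S,\mu_{\bar S}\rangle.$$

Setting the row to zero changes $F'F$ by $da^2/t^2$ in Frobenius norm. The square root is $1$-Lipschitz in that norm on matrices that dominate $I/4$. For either choice of $A(F)$, it follows that
$$\langle\mu_S,\mu_{\bar S}\rangle\le a^2|S\cap\bar S|+d^2a^4/t^2\le a^2|S\cap\bar S|+c_1L,$$
where we used $t^2\ge\max(r,L)$.

In the first case, $S$ is a uniform $d$-subset of a set with at least $r/2$ elements. Comparison with sampling with replacement (Hoeffding, 1963, Theorem 4) gives
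$$\log\mathbb Ee^{a^2|S\cap\bar S|}\le(2d^2/r)(e^{a^2}-1)\le4c_1L.$$
In the second case the left side equals $c_1L$. Thus $KL(\mathbb P_j,\mathbb P_0)\le\nu L/4$ for every $j$.

By Fano's inequality, any guess of the position is wrong with probability at least $1/2$ when $p$ is large. An estimate of $Gv$ with squared error below $h^2/4$ on the block identifies the position through its largest coordinate. Summing over blocks gives
$$\mathbb E\|\widehat G-G\|^2\ge\mathbb E\|(\widehat G-G)v\|^2\ge mh^2/8\gtrsim s\rho.$$

*The term $r$.* For $\Theta$, let $G$ have a single nonzero row of independent random signs. Assumption 1 again gives $\|F\|\le1/4$. Each sign is observed once in unit noise, so the Bayes risk is at least a multiple of $r$. For $\Theta_\perp$ with $r\le s/2$, this term is dominated by $s\rho$. We have proved the lower bound in (5) and the term $\lambda\psi/n$ in (6).

*The term $\lambda^2r/n$.* Return to model (1). Let the first $r$ rows of $\beta$ be $\sqrt{\lambda/2}\,(I_r+e_1f')$, where $f\in\{\pm c/\sqrt n\}^r$, and let the other rows vanish. For small $c$, this matrix lies in $\Theta$. If $r\le s/2$, a rotation puts it in $\Theta_\perp$ without changing $\Sigma_\beta$.

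Changing the sign of $f_k$ changes only the $k$-th coordinate of $\Sigma_\beta e_1$, and does so by at least $c\lambda/\sqrt n$. The change in $\Sigma_\beta$ has Frobenius norm $O(c\lambda/\sqrt n)$ and is confined to a block whose eigenvalues are at least $\lambda/4$. The divergence between the two sample laws is therefore $O(c^2)$. For small $c$, Assouad's lemma gives
$$\sup_f\mathbb E\|(\widehat\Sigma-\Sigma_\beta)e_1\|^2\gtrsim\lambda^2r/n.$$
This completes the proof of Theorem 4.1. ∎

### A.3 Proofs of Theorems 4.2 and 4.3

**Lemma A.5.** *Suppose that Assumption 3 holds, and let $Q$ be as in Theorem 4.2. For $\beta^\star,\beta^\circ\in\Theta$, put*
$$t_n=L\|\beta^\circ\|_0+n\|\Sigma_{\beta^\circ}-\Sigma^\star\|_F^2,$$
*and suppose that $t_n=o(n)$. For every $\eta>0$ there is a constant $K$, independent of $\beta^\star$ and $\beta^\circ$, such that for large $n$,*
$$\mathbb E_{\beta^\star}Q\big(L\|\beta\|_0+n\|\Sigma_\beta-\Sigma^\star\|_F^2>Kt_n\big)\le\eta.$$

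*Proof.* Let $l(\beta)$ be the log-likelihood ratio against $\beta^\star$, and put $\mathcal F(Q)=KL(Q,\Pi)-\int l\,dQ$. This differs from $KL(Q,\Pi(\cdot\mid X))$ by a term that does not depend on $Q$.

Let $Q^\circ$ be the mean-field law obtained by adding independent $\mathcal N(0,(np)^{-2})$ noise to the nonzero entries of $\beta^\circ$. Both choices of $Q$ satisfy $\mathcal F(Q)\le\mathcal F(Q^\circ)+1$. Assumption 3 gives $KL(Q^\circ,\Pi)\lesssim L\|\beta^\circ\|_0$. Since all covariance matrices here dominate $I$, and $\mathbb Ee^{l(\beta)}=1$,
$$\mathbb E(-l(\beta))_+\le n\|\Sigma_\beta-\Sigma^\star\|_F^2+1.$$
Integrating against $Q^\circ$ and applying Markov's inequality shows that, with probability at least $1-\eta/3$,
$$\mathcal F(Q)\le Ct_n/\eta.\tag{12}$$

Put $h(\beta)=4\sum_{j,k}\log(1+|\beta_{jk}|)$. For large $p$,
$$\mathbb E\int e^{\,l+a_2L\|\beta\|_0/2+h}\,d\Pi\le\sum_{N\ge0}\Big(p^{-a_2/2}\int(1+|x|)^4g(x)\,dx\Big)^N\le2.$$
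Markov's inequality and the variational formula $\int f\,dQ\le KL(Q,\Pi)+\log\int e^f\,d\Pi$ give, with probability at least $1-2/p$,
$$\int\big(a_2L\|\beta\|_0/2+h\big)\,dQ\le\mathcal F(Q)+L.\tag{13}$$

Let $R(\beta)$ be the Rényi divergence of order $1/2$ for one observation:
$$R(\beta)=\log\det\tfrac12(\Sigma_\beta+\Sigma^\star)-\tfrac12\log\det\Sigma_\beta-\tfrac12\log\det\Sigma^\star.$$
Then $\mathbb Ee^{(l+nR)/2}=1$. For a large constant $C$, the weights $\exp\{-CL(1+\|\beta\|_0)-h(\beta)/2\}$ sum to at most $1/p$ over the matrices with entries in $(np)^{-1}\mathbb Z$. By Markov's inequality and a union bound, with probability at least $1-1/p$, every such matrix satisfies
$$l(\beta)+nR(\beta)\le C'L(1+\|\beta\|_0)+h(\beta).\tag{14}$$

To extend (14) beyond the grid, let $\Gamma$ be the sample covariance matrix. The gradients are
$$\nabla l=n(\Sigma_\beta^{-1}\Gamma-I)\Sigma_\beta^{-1}\beta,\qquad \nabla R=2(\Sigma_\beta+\Sigma^\star)^{-1}\beta-\Sigma_\beta^{-1}\beta.$$
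On the event $\operatorname{Tr}\Gamma\lesssim p$, which has high probability, every partial derivative of $l+nR$ is $O(np)$, uniformly in $\beta$. Rounding each entry toward zero to the grid changes $l+nR$ by $O(\|\beta\|_0)$, and increases neither $\|\beta\|_0$ nor $h$. Hence (14) holds for all $\beta$, with a larger $C'$.

Integrate (14) against $Q$, and use $-\int l\,dQ\le\mathcal F(Q)$ together with (12) and (13). This gives
$$\int\big(nR+L\|\beta\|_0\big)\,dQ\lesssim t_n/\eta.$$
If $\mu_1,\dots,\mu_p$ are the eigenvalues of $(\Sigma^\star)^{-1}\Sigma_\beta$, then $R=\sum_i\log\cosh(\frac12\log\mu_i)$. Therefore $R\le1$ implies $\|\Sigma_\beta-\Sigma^\star\|_F^2\lesssim R$. Markov's inequality under $Q$ and $t_n=o(n)$ complete the proof. ∎

*Proof of Theorem 4.2.* Part (i) is Lemma A.5 with $\beta^\circ=\beta^\star$.

For (ii), let $\gamma\in(0,1/2)$ be a constant to be chosen, and put $s_0=2/\gamma$ and $u=\lfloor\gamma s\rfloor$. Take disjoint row sets $G_1,\dots,G_r$ of size $u$, and a further disjoint set $G_0$ of size $\lfloor s/2\rfloor$. Define
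$$\beta^\circ_{\cdot k}=\frac{\mathbf 1_{G_k}}{\sqrt u},\qquad x=\frac{\mathbf 1_{G_0}}{\sqrt{|G_0|}},\qquad v=\frac{\mathbf 1}{\sqrt r},\qquad \varepsilon^2=\frac{ruL}{n},\qquad \beta^\star=\beta^\circ+\varepsilon xv'.$$
For large $n$, both matrices lie in $\Theta$ and $t_n\le10ruL$. By Lemma A.5, there is $K\ge1$, *independent of $\gamma$*, such that the set where
$$\|\beta\|_0\le Kru,\qquad\|\beta\beta'-\beta^\circ\beta^{\circ\prime}\|_F\le K\varepsilon\tag{15}$$
has expected $Q$-mass at least $1-\eta$. We show that every $\beta$ in this set has large spectral error.

Since $\varepsilon\to0$, (15) implies $\|\beta'\beta-I\|\le K\varepsilon$. With $P^\circ=\beta^\circ\beta^{\circ\prime}$, it also implies
$$\|(I-P^\circ)\beta\|_F\le2K\varepsilon.$$
In particular, the rows of $\beta$ in $G_0$ have Frobenius norm at most $2K\varepsilon$. Using $|G_0|\ge s/3$ and Cauchy–Schwarz, we obtain
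$$\|\beta'x\|\le2K\varepsilon,\qquad\|\beta'x\|_1\le2K\varepsilon\sqrt{\|\beta\|_0/|G_0|}\le2K\varepsilon\sqrt{3K\gamma r}.\tag{16}$$

Let $O=\beta^{\circ\prime}\beta$, so that $\|OO'-I\|_F\le K\varepsilon$. If column $k$ of $\beta$ has fewer than $u/2$ nonzero entries in $G_j$, then the corresponding part of $(I-P^\circ)\beta$ has squared norm at least $O_{jk}^2/2$. Set all such entries $O_{jk}$ to zero. The resulting matrix $\widetilde O$ has at most $2Kr$ nonzero entries, and $\|\widetilde O-O\|_F\le3K\varepsilon$.

Fix $\zeta=1/(40K)$, and let $D$ be the constant of Lemma B.4 for the pair $(2K,\zeta)$. Applying that lemma to $\widetilde O$ shows that, for large $n$, $O'v$ is the sum of a vector with sup-norm at most $\sqrt{2D/r}$ and a vector with Euclidean norm at most $5\zeta$. Put $y=\beta^\circ v$, a unit vector orthogonal to $x$. By (16),
$$x'\Sigma_\beta y=\langle\beta'x,O'v\rangle\le2K\varepsilon\big(5\zeta+\sqrt{6KD\gamma}\big).$$
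Neither $K$ nor $D$ depends on $\gamma$, so we can choose $\gamma$ to make the right side at most $\varepsilon/2$. Since $x'\Sigma^\star y=\varepsilon$, we conclude that $\|\Sigma_\beta-\Sigma^\star\|\ge\varepsilon/2$.

For the projections, $x'P^\star y=\varepsilon/(1+\varepsilon^2)$, while
$$|x'P_\beta y-x'\Sigma_\beta y|=\big|x'\beta\{(\beta'\beta)^{-1}-I\}\beta'y\big|\lesssim\varepsilon^2.$$
Hence $\|P_\beta-P^\star\|\ge\varepsilon/3$ for large $n$. Finally, $\varepsilon^2\ge\gamma rsL/(2n)$. ∎

*Proof of Theorem 4.3.* Suppose that $\|\Sigma_\beta-\Sigma^\star\|_F\le C\sqrt{rsL/n}$. For large $n$, the matrix $\beta$ then has rank $r$. The identity
$$(I-P_\beta)\beta^\star\beta^{\star\prime}=(I-P_\beta)(\Sigma^\star-\Sigma_\beta)$$
shows that $P_\beta$ satisfies (3) for a suitable $A$. By Theorem 4.2(i), this happens with probability at least $1-\eta/2$, jointly over subsample $0$ and the draw of $\beta$.

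Assumption 3 implies Assumption 1 for any fixed $C_0$ once $n$ is large. The other subsamples are independent of the pilot, so Proposition A.4 applies conditionally on each good draw. Markov's inequality gives the result. ∎

## Appendix B: Auxiliary lemmas

Parts (a) to (c) of the first lemma are standard; see Vershynin (2018). Part (d) follows from the matrix deviation inequality of Liaw et al. (2017), applied to $\Sigma^{1/2}T$.

**Lemma B.1.** *Let $z,z_1,\dots,z_n$ be independent standard Gaussian vectors.*

*(a) If $f$ is $1$-Lipschitz, then $\mathbb P(f(z)>\mathbb Ef(z)+t)\le e^{-t^2/2}$. For $m$ such functions, $\mathbb E\max_if_i(z)\le\max_i\mathbb Ef_i(z)+\sqrt{2\log m}$.*

*(b) For $m\ge r$, the singular values of a standard Gaussian $m\times r$ matrix lie within $\sqrt r+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$.*

*(c) For a symmetric matrix $G$, with probability at least $1-2e^{-t}$,*
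$$\Big|n^{-1}\sum_iz_i'Gz_i-\operatorname{Tr}G\Big|\lesssim\|G\|_F\sqrt{t/n}+\|G\|\,t/n.$$

*(d) Let $\Gamma$ be the sample covariance matrix of $n$ draws from $\mathcal N(0,\Sigma)$, and let $T$ be a symmetric set of radius at most $2$. Put $d=(\mathsf w(T)+\sqrt L)/\sqrt n$. With high probability, $\sup_{x\in T}|x'(\Gamma-\Sigma)x|\lesssim\|\Sigma\|(d+d^2)$.*

**Lemma B.2 (Dual Sudakov inequality; Pajor and Tomczak-Jaegermann, 1986).** *Let $|\cdot|_*$ be a norm on a finite-dimensional Euclidean space, and let $z$ be standard Gaussian in that space. The Euclidean unit ball can be covered by at most $\exp\{C(\mathbb E|z|_*)^2/t^2\}$ balls of $|\cdot|_*$-radius $t$, where $C$ is universal.*

**Lemma B.3 (Cohen et al., 2015, Lemma 1).** *For every $r$-dimensional subspace $V\subset\mathbb R^p$ and every $\ell>0$, there is $\omega\in[0,1]^p$ with at most $r/\ell$ entries different from one, such that $W_0=\operatorname{diag}(\omega)V$ satisfies $\|P_{W_0}e_j\|^2\le\ell$ for all $j$.*

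The last lemma says that a sparse, nearly orthogonal matrix cannot concentrate a flat vector.

**Lemma B.4.** *For $K\ge1$ and $\zeta\in(0,1)$, there is $D=D(K,\zeta)$ with the following property. Let $O$ be an $r\times r$ matrix with $\|O\|_0\le Kr$ and $\|OO'-I\|_F\le\zeta^2$, and let $v=\mathbf 1/\sqrt r$. Then $O'v=f_1+f_2$, where $\|f_1\|_\infty\le\sqrt{2D/r}$ and $\|f_2\|\le4\zeta$.*

*Proof.* Put $D_0=1$, $D_{i+1}=4K^2D_i/\zeta^4$, $m=\lceil K/\zeta^2\rceil$ and $D=D_m$. For some $i<m$, the columns whose support size lies in $(D_i,D_{i+1}]$ contain at most $\zeta^2r$ nonzero entries in total. Call these columns intermediate. Call columns with smaller supports light, and those with larger supports heavy.

Let $f_2$ be the part of $O'v$ indexed by the heavy columns, and let $f_1$ be the rest. Since $\|O\|^2\le2$, Cauchy–Schwarz gives the bound on $f_1$.

Call a row good if it meets no intermediate column and has at most $K/\zeta^2$ nonzero entries. At most $2\zeta^2r$ rows are not good. The restriction $v_0$ of $v$ to the good rows therefore satisfies $\|v-v_0\|\le\sqrt2\zeta$.

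Let $G=\sum_{k\text{ heavy}}O_{\cdot k}O_{\cdot k}'$, so that $\operatorname{Tr}G\le2Kr/D_{i+1}$. Say that two good rows are linked if they coincide or meet a common light column. Each good row is linked to at most $2KD_i/\zeta^2$ rows. For linked rows, use $|G_{jk}|\le(G_{jj}+G_{kk})/2$. For unlinked good rows, $G_{jk}=(OO'-I)_{jk}$. It follows that
$$v_0'Gv_0\le\frac{2KD_i}{\zeta^2}\cdot\frac{\operatorname{Tr}G}{r}+\|OO'-I\|_F\le2\zeta^2.$$
Hence $\|f_2\|\le\sqrt2\zeta+\|O\|\,\|v-v_0\|\le4\zeta$. ∎

## References

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* 8, 577–606.

Cai, T. T., Z. Ma, and Y. Wu (2013). Sparse PCA: Optimal rates and adaptive estimation. *Annals of Statistics* 41, 3074–3110.

Cai, T. T., Z. Ma, and Y. Wu (2015). Optimal estimation and rank detection for sparse spiked covariance matrices. *Probability Theory and Related Fields* 161, 781–815.

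Cai, T. T. and H. H. Zhou (2012). Optimal rates of convergence for sparse covariance matrix estimation. *Annals of Statistics* 40, 2389–2420.

Cohen, M. B., Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford (2015). Uniform sampling for matrix approximation. *Innovations in Theoretical Computer Science*. arXiv:1408.5099.

Collier, O., L. Comminges, and A. B. Tsybakov (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Annals of Statistics* 45, 923–958.

Gao, C. and H. H. Zhou (2015). Rate-optimal posterior contraction for sparse PCA. *Annals of Statistics* 43, 785–818.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.

Lee, K. and J. Lee (2023). Post-processed posteriors for sparse covariances. *Journal of Econometrics* 236.

Liaw, C., A. Mehrabian, Y. Plan, and R. Vershynin (2017). A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*, 277–299. Springer.

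Ning, B. Y.-C. and N. Ning (2021). Spike and slab Bayesian sparse principal component analysis. arXiv:2102.00305.

Ohn, I. and Y. Kim (2022). Posterior consistency of factor dimensionality in high-dimensional sparse factor models. *Bayesian Analysis* 17, 491–514.

Ohn, I., L. Lin, and Y. Kim (2024). A Bayesian sparse factor model with adaptive posterior concentration. *Bayesian Analysis* 19, 1277–1301.

Pajor, A. and N. Tomczak-Jaegermann (1986). Subspaces of small codimension of finite-dimensional Banach spaces. *Proceedings of the American Mathematical Society* 97, 637–642.

Pati, D., A. Bhattacharya, N. S. Pillai, and D. Dunson (2014). Posterior contraction in sparse Bayesian factor models for massive covariance matrices. *Annals of Statistics* 42, 1102–1130.

Ray, K. and B. Szabó (2022). Variational Bayes for high-dimensional linear regression with sparse priors. *Journal of the American Statistical Association* 117, 1270–1281.

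Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Vu, V. Q. and J. Lei (2013). Minimax sparse principal subspace estimation in high dimensions. *Annals of Statistics* 41, 2905–2947.

Xie, F., J. Cape, C. E. Priebe, and Y. Xu (2022). Bayesian sparse spiked covariance model with a continuous matrix shrinkage prior. *Bayesian Analysis* 17. Earlier version: arXiv:1808.07433.

Zhang, F. and C. Gao (2020). Convergence rates of variational posterior distributions. *Annals of Statistics* 48, 2180–2207.
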